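\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[text={16cm,24cm},centering]{geometry}

\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[2]{\lVert#2\rVert_{#1}}
\newcommand*{\xR}{\mathbb{R}}
\newcommand*{\dmu}{\,d\mu}
\newcommand*{\var}{\mathbf{Var}}
\newcommand*{\ent}{\mathbf{Ent}}
\newcommand*{\CLS}{C_{LS}}
\newcommand*{\vf}{\mathbf{f}}
\newcommand*{\vu}{\mathbf{u}}
\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{claim}[thrm]{Claim}

\title{Super Poincaré inequalities, eigenfunctions and dimension:\\ the limits of the spectral method}
\author{Claude}
\date{Autonomous unpublished manuscript}

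\begin{document}
\maketitle

\begin{abstract}
Let $e^{-V}$ be a smooth positive probability density on $\xR^d$ such that $\Delta-\nabla V\cdot\nabla$ has discrete spectrum. The sum of the squared $L^4$ norms of the low eigenfunctions controls the rate in the super Poincaré inequality. For $d\leq2$ we prove a matching lower bound, up to fixed powers and universal constants, with no further assumption on $V$. In particular, the log Sobolev constant is then comparable to $\sup_{i\geq2}\lambda_i^{-1}\log(i\norm{4}{f_i})$. On the line, the factor $i$ may be replaced by $2$. Both restrictions on the dimension are optimal. In the plane, every eigenfunction may obey a hypercontractive $L^4$ bound while the rate is arbitrarily bad. For $d\geq3$, the log Sobolev inequality is compatible with arbitrarily slow growth of the eigenvalues.

Keywords: Super Poincaré inequality, log Sobolev inequality, spectral function, Nagata dimension

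MSC 2020: 39B62, 35P15, 47D07
\end{abstract}

\section{Introduction}
A functional inequality for a diffusion can sometimes be derived from the eigenvalues and eigenfunctions of its generator. We ask here how much is lost in such a derivation, in the case of the super Poincaré inequality (SPI). The answer depends on the dimension.

We work with probability measures $\mu(dx)=\exp(-V(x))dx$ on $\xR^d$, where $V\in\mathcal C^\infty(\xR^d)$, and call them \emph{smooth measures}. No convexity or curvature bound is assumed. The operator $L=\Delta-\nabla V\cdot\nabla$ is self-adjoint in $L^2(\mu)$. Let $\beta_\mu(r)$ be the best constant in
\begin{equation}
\label{eq=SPI}
\int f^2\dmu\leq r\int\abs{\nabla f}^2\dmu+\beta_\mu(r)\Big(\int\abs{f}\dmu\Big)^2 .
\end{equation}
By a theorem of Wang \cite{Wan00a}, this rate is finite for all $r>0$ if and only if the spectrum is discrete. In that case we write $0=\lambda_1<\lambda_2\leq\cdots$ for the eigenvalues of $-L$, and $f_1=1,f_2,\dots$ for any corresponding orthonormal basis of real eigenfunctions.

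Following Gong and Wang \cite{GW02}, Zitt \cite{Zit09} proves the SPI by cutting the spectrum at the level $1/r$. His estimate is explicit: it involves the sum of the squared Orlicz norms of the eigenfunctions below that level. He then applies it to the Gaussian log Sobolev inequality. For the $L^4$ norm, the method gives
\[
\beta_\mu(2r)\leq b(r)^2,\qquad\text{where}\quad b(r)=\sum_{\lambda_i\leq1/r}\norm{4}{f_i}^2 .
\]

This bound pays for the size of the eigenfunctions and for their number. The first cost is expected, since hypercontractivity \cite{Gro75} forces $\norm{4}{f_i}$ to be at most exponential in $\lambda_i$. The second is less clear. Wang \cite{Wan00b} and E.~Milman \cite{Mil18} do bound the number of eigenvalues by means of functional inequalities, but with the help of heat kernel or curvature bounds. Miclo \cite{Mic15} avoids such hypotheses by using the higher order Cheeger inequalities of Lee, Oveis Gharan and Trevisan \cite{LOT14}. In general these lose a logarithm of the index, which is just what a log Sobolev inequality gains. For planar graphs there is no such loss \cite[theorem 1.2]{LOT14}; this is the earlier result closest to ours.

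\bigskip
After recalling the upper bound in section \ref{sec=upper}, we prove in section \ref{sec=plane} that, for $d\leq2$ and every smooth measure with discrete spectrum,
\begin{equation}
\label{eq=twoSided}
\beta_\mu(2r)^{1/2}\leq b(r)\leq\big(12\,\beta_\mu(c_0r/2)\big)^{3/2},
\end{equation}
where $c_0>0$ is universal. Thus there is no potential in the plane for which the spectral bound can be improved by more than powers and constants. A spectral formula for the log Sobolev constant follows, up to a universal factor. In section \ref{sec=line} we show that for $d=1$ the size of the eigenfunctions already controls their number. Section \ref{sec=examples} contains two examples, which show that this last property fails for $d=2$, and that no bound on $b$ in terms of $\beta_\mu$ exists for $d\geq3$.

In particular, among smooth measures satisfying a log Sobolev inequality, the slowest possible growth of $\lambda_i$ is of order $i$ for $d=1$, of order $\log i$ for $d=2$, and arbitrarily slow for $d\geq3$.

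\section{The spectral bound}
\label{sec=upper}
\subsection{Definitions}
The letters $c,C$ denote positive universal constants, whose values may vary. The examples will involve measures that are neither smooth nor normalized, so we set the notation in that generality.

\begin{dfntn}
For a measure $\nu$ of finite mass $m>0$ on $\xR^d$, let $D_\nu(f,g)=\int\nabla f\cdot\nabla g\,d\nu$, $D_\nu(f)=D_\nu(f,f)$, and
\[
\var_\nu(f)=\inf_{a\in\xR}\int(f-a)^2d\nu,\qquad
\ent_\nu(f^2)=\int f^2\log\frac{mf^2}{\int f^2d\nu}\,d\nu .
\]
The Poincaré constant $C_P(\nu)$ and the log Sobolev constant $\CLS(\nu)$ are the best constants in $\var_\nu(f)\leq C_PD_\nu(f)$ and $\ent_\nu(f^2)\leq\CLS D_\nu(f)$, for $f\in\mathcal C_c^\infty(\xR^d)$.
\end{dfntn}

These constants do not change when $\nu$ is multiplied by a number. We put $\norm{H^1(\nu)}{f}^2=\int f^2d\nu+D_\nu(f)$. For a smooth measure, $\mathcal C_c^\infty$ is dense in the form domain $H^1(\mu)$, and $C_P=1/\lambda_2$ if the spectrum is discrete. We use the following standard facts (see \cite{BGL14}).
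\begin{itemize}
\item[(F1)] One has $2C_P\leq\CLS$. Both constants are subadditive under convolution. For a product they are the maximum over the factors, and a smooth $A$-Lipschitz map multiplies them by at most $A^2$. They are finite for the uniform measure on a convex body.
\item[(F2)] If $\nu=\exp(-W)dx$ on a convex open set and $\nabla^2W\geq\delta^{-2}$, then $\CLS(\nu)\leq2\delta^2$.
\item[(F3)] One has $\ent_\nu(f^2)=\sup\{\int f^2h\,d\nu:\int e^hd\nu\leq m\}$. For every constant $a$, Rothaus' lemma gives $\ent_\nu((f+a)^2)\leq\ent_\nu(f^2)+2\int f^2d\nu$.
\end{itemize}

The rate $\beta_\mu$ is non increasing. Its link with $\CLS$ is due to Wang \cite{Wan00a}; we include a proof to keep track of the constants.

\begin{prpstn}
\label{prop=LSI}
Every probability measure satisfies $\beta_\mu(r)\leq\exp(\CLS(\mu)/r)$. Conversely, if $\mu$ is smooth and $\beta_\mu(r)\leq\exp(A/r)$ for all $r>0$, then $\CLS(\mu)\leq CA$.
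\end{prpstn}
\begin{proof}
Let $\norm{2}{f}=1$. By Jensen's inequality, $\norm{1}{f}^2\geq\exp(-\ent_\mu(f^2))$. Hence either $rD_\mu(f)\geq1$ or $\norm{1}{f}^2\geq\exp(-\CLS/r)$, which proves the first part.

For the converse, let $g_j=\min((\abs{f}-2^j)_+,2^j)$, $j\geq1$. Then $\norm{1}{g_j}^2\leq4^{-j}\norm{2}{g_j}^2$, so \eqref{eq=SPI} with $r=A/(j\log2)$ gives $j4^j\mu(\abs{f}>2^{j+1})\leq3AD_\mu(g_j)$. Summing over $j$, we get $\ent_\mu(f^2)\leq CAD_\mu(f)+C$. Moreover $C_P\leq r/(1-\beta_\mu(r)/2)$ whenever $\beta_\mu(r)<2$ \cite[section 2.2]{Zit09}. With $r=2A$ this gives $C_P\leq CA$, and Rothaus' lemma concludes.
\end{proof}

\subsection{From the spectral function to super Poincaré}
\begin{dfntn}
For a smooth measure with discrete spectrum, $n(r)$ is the number of eigenvalues in $[0,1/r]$, with multiplicity. The spectral function is $K_r=\sum_{i\leq n(r)}f_i^2$.
\end{dfntn}
By the triangle and Cauchy--Schwarz inequalities,
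\begin{equation}
\label{eq=bAndK}
\norm{1}{K_r}=n(r),\qquad \norm{2}{K_r}\leq b(r)\leq\norm{1}{K_r}^{1/2}\norm{2}{K_r}.
\end{equation}
The next statement is the argument of \cite{GW02} and \cite[section 4]{Zit09}, written for $K_r$.

\begin{prpstn}
\label{prop=upper}
Let $\mu$ be smooth with discrete spectrum, in any dimension. For $1<q<\infty$ and $q'=q/(q-1)$, one has $\beta_\mu(q'r)\leq\norm{q}{K_r}^{q'}$.
\end{prpstn}
\begin{proof}
Let $\vf=(f_1,\dots,f_{n(r)})$, so that $\abs{\vf}^2=K_r$. The spectral theorem gives $\norm{2}{f}^2\leq rD_\mu(f)+\abs{\int f\vf\dmu}^2$. By the inequalities of Hölder and Young,
\[
\Big\lvert\int f\vf\dmu\Big\rvert^2\leq\norm{q}{K_r}\norm{1}{f}^{2/q'}\norm{2}{f}^{2/q}
\leq\frac1q\norm{2}{f}^2+\frac1{q'}\norm{q}{K_r}^{q'}\norm{1}{f}^2 .
\]
The first term is absorbed on the left.
\end{proof}

\section{A lower bound in the plane}
\label{sec=plane}
\subsection{From super Poincaré to the spectral function}
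\begin{thrm}
\label{thm=plane}
There is a universal $c_0>0$ such that, for every smooth measure with discrete spectrum on $\xR$ or $\xR^2$,
\[
\forall r>0,\ \forall q\in[1,\infty),\qquad \beta_\mu(c_0r/q)\geq\tfrac1{12}\norm{q}{K_r}.
\]
\end{thrm}
Together with proposition \ref{prop=upper} and \eqref{eq=bAndK}, this proves \eqref{eq=twoSided}. When $q$ is large, the upper and lower bounds differ by a power $q'$ close to $1$.

\begin{rmrk}
The case $q=1$ is a continuous counterpart of the planar inequality of \cite{LOT14}. We take from that paper the idea of localizing in the length metric induced by $\vf/\abs{\vf}$, as well as the estimate \eqref{eq=spread} below. Localizing powers of $K_r$ allows us to control the size of the eigenfunctions together with their number.
\end{rmrk}

The dimension enters only through the following theorem, which builds on work of Fujiwara and Papasoglu \cite{FP21}.

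\begin{thrm}[Jørgensen and Lang, \cite{JL22}, theorem 2]
\label{thm=JL}
There is a universal $C_1$ with the following property. If a geodesic metric space admits a continuous injection into $\xR^2$, then for every $s>0$ it can be covered by sets of diameter at most $C_1s$, in such a way that each closed ball of radius $s$ meets at most three of them.
\end{thrm}

We also need an energy estimate of Moser type, valid in any dimension.

\begin{lmm}
\label{lmm=energy}
Let $\vf$ be a finite vector of eigenfunctions with eigenvalues at most $\lambda$, and let $\Gamma=\abs{\nabla\vf}^2-\abs{\nabla\abs{\vf}}^2\geq0$. For $q\geq1$ and $T>0$, put $w=\min(\abs{\vf}^2,T)^{q-1}$ and $v=\abs{\vf}\sqrt w$. Then $v\in H^1(\mu)$, and
\[
D_\mu(v)\leq q\lambda\int v^2\dmu,\qquad\int w\Gamma\dmu\leq\lambda\int v^2\dmu .
\]
\end{lmm}
\begin{proof}[Proof of the lemma]
Both $v$ and $w\vf$ are Lipschitz functions of $\vf$, so they are in $H^1(\mu)$. Let $p=q$ on $\{\abs{\vf}^2<T\}$ and $p=1$ elsewhere. We test the equation of each component $f$ of $\vf$ against $wf$ and add the results:
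\[
\int w\Gamma\dmu+\int(2p-1)w\abs{\nabla\abs{\vf}}^2\dmu\leq\lambda\int v^2\dmu .
\]
It remains to note that $\abs{\nabla v}^2=p^2w\abs{\nabla\abs{\vf}}^2$ almost everywhere, and that $p^2\leq q(2p-1)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm=plane}]
We cut the space into pieces on which the direction of $\vf=(f_1,\dots,f_{n(r)})$ is almost constant, and apply the SPI on each piece.

Write $\lambda=1/r$ and $K=K_r$. Since $K\geq f_1^2=1$, the map $\vu=\vf/\abs{\vf}$ is smooth, and $\Gamma=K\abs{\nabla\vu}^2$. Equip $\xR^d$ with the Riemannian metric $\omega^2\abs{dx}^2$, where
\[
\omega^2=\abs{\nabla\vu}^2+\lambda .
\]
This metric is complete, hence geodesic, and $\vu$ is $1$-Lipschitz for it. Apply theorem \ref{thm=JL} with $s=1/(2C_1+4)$. We get a locally finite cover $(A_j)$. Using the new distance, define
\[
\chi_j=\big(1-\mathrm{dist}(\cdot,A_j)/s\big)_+,\qquad S_j=\{\chi_j>0\}.
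\]
Then $\sum_j\chi_j^2\geq1$, each point lies in at most three sets $S_j$, and the Euclidean gradient satisfies $\abs{\nabla\chi_j}\leq s^{-1}\omega\mathbf 1_{S_j}$ almost everywhere.

Each $S_j$ has diameter at most $1/2$. If $x_j\in S_j$, we therefore have $\vu\cdot\vu(x_j)\geq7/8$ on $S_j$. By orthonormality of the $f_i$,
\begin{equation}
\label{eq=spread}
\int_{S_j}K\dmu\leq\frac{64}{49}\int\big(\vf\cdot\vu(x_j)\big)^2\dmu\leq2 .
\end{equation}

Let $v$ and $w$ be as in lemma \ref{lmm=energy}. By Cauchy--Schwarz and \eqref{eq=spread},
\[
\sum_j\norm{1}{\chi_jv}^2\leq\sum_j\int_{S_j}K\dmu\int_{S_j}w\dmu\leq6\int w\dmu .
\]
By the lemma, $\int\omega^2v^2\dmu\leq2\lambda\int v^2\dmu$, so
\[
\sum_jD_\mu(\chi_jv)\leq6D_\mu(v)+\frac6{s^2}\int\omega^2v^2\dmu\leq\frac{18q\lambda}{s^2}\int v^2\dmu .
\]
Let $c_0=s^2/36$. We apply \eqref{eq=SPI} with parameter $c_0r/q$ to each $\chi_jv$, and sum:
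\[
\int v^2\dmu\leq\frac12\int v^2\dmu+6\beta_\mu(c_0r/q)\int w\dmu .
\]
With $\tilde K=\min(K,T)$, we have $\int v^2\dmu\geq\norm{q}{\tilde K}^q$ and $\int w\dmu\leq\norm{q}{\tilde K}^{q-1}$. Hence $\norm{q}{\tilde K}\leq12\beta_\mu(c_0r/q)$, and we let $T$ go to infinity.
\end{proof}

\subsection{The log Sobolev constant}
\begin{crllr}
\label{cor=LSI}
Let $\mu$ be a smooth measure with discrete spectrum on $\xR$ or $\xR^2$. Then
\[
cS\leq\CLS(\mu)\leq CS,\qquad\text{where}\quad S=\sup_{i\geq2}\frac{\log(i\norm{4}{f_i})}{\lambda_i}\in(0,\infty].
\]
In particular $\lambda_i\geq c\log i/\CLS(\mu)$, and $\exp(tL)$ is trace class for $t>C\,\CLS(\mu)$.
\end{crllr}
\begin{proof}
For $i\leq n(r)$, both $i$ and $\norm{4}{f_i}$ are at most $\exp(S/r)$. So $\beta_\mu(2r)\leq b(r)^2\leq\exp(6S/r)$, and proposition \ref{prop=LSI} gives the upper bound. This half holds in any dimension.

Conversely, let $i\geq2$ and $r=1/\lambda_i$. By theorem \ref{thm=plane} and proposition \ref{prop=LSI},
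\[
i\norm{4}{f_i}\leq\norm{1}{K_r}\norm{2}{K_r}^{1/2}\leq12^{3/2}\exp(3\CLS\lambda_i/c_0).
\]
Since $\CLS\lambda_i\geq2$, the right hand side is at most $\exp(C\,\CLS\lambda_i)$.
\end{proof}

\section{The real line}
\label{sec=line}
In dimension one, it is not necessary to count the eigenvalues.

\begin{thrm}
\label{thm=line}
Let $\mu$ be a smooth measure with discrete spectrum on $\xR$, dilated so that $\lambda_2=1$. Let $M(r)=\max_{i\leq n(r)}\norm{4}{f_i}$. Then
\begin{equation}
\label{eq=countLine}
\forall r\in(0,1],\qquad n(r)\leq\frac{C}{\sqrt r}\log\frac{2M(r/2)}{r}.
\end{equation}
Whatever the value of $\lambda_2$, one has $\lambda_i\geq i/(24\,\CLS(\mu))$ for $i\geq2$, and
\[
cS'\leq\CLS(\mu)\leq CS',\qquad\text{where}\quad S'=\sup_{i\geq2}\frac{\log(2\norm{4}{f_i})}{\lambda_i}.
\]
\end{thrm}
\begin{proof}
If there are many small eigenvalues, some eigenfunction has many zeros, and its last nodal domain has very small measure. We will show that one of the low eigenfunctions must be large on this domain.

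Define $x_j$ by $\mu([x_j,\infty))=2^{-j}$, for $j\geq1$. If $g$ is supported in $[x_j,\infty)$, then
\begin{equation}
\label{eq=tail}
\int g^2\dmu\leq\min\big(2C_P,2\CLS/j\big)D_\mu(g),
\end{equation}
because $\var_\mu(g)\geq\frac12\int g^2\dmu$ and $\ent_\mu(g^2)\geq j\log2\int g^2\dmu$. For a bounded interval $I$, let $a(I)=\mu(I)\int_Ie^Vdx$. As in the usual Hardy type criteria (see \cite{BG99}), take $g=0$ before $x_j$, $g=1$ after $x_{j+1}$, and $g'$ proportional to $e^V$ in between. Then \eqref{eq=tail} gives
\[
a_j:=a([x_j,x_{j+1}])\leq\min\big(2C_P,2\CLS/j\big).
\]

Fix $N\geq2$. By Sturm's theorem \cite[chapter 14]{Wei87}, $f_N$ has exactly $N-1$ zeros. Up to a reflection, at least $N/4$ of them lie in $[x_1,\infty)$. If $I$ is the interval between two consecutive zeros, then
\[
\max_If_N^2\leq\int_Ie^Vdx\int_I(f_N')^2\dmu=\lambda_N\int_Ie^Vdx\int_If_N^2\dmu ,
\]
so $\lambda_Na(I)\geq1$. By Cauchy--Schwarz, $[x_j,x_{j+1}]$ contains at most $\sqrt{\lambda_Na_j}$ such intervals. If the largest zero $z$ lies in $[x_J,x_{J+1})$, we obtain
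\begin{equation}
\label{eq=zeros}
N/4\leq\sum_{j=1}^J\big(1+\sqrt{\lambda_Na_j}\big).
\end{equation}

From now on, $g$ is the function $f_N\mathbf 1_{(z,\infty)}$, normalized in $L^2(\mu)$. It satisfies $D_\mu(g)=\lambda_N$, so $J\leq2\CLS\lambda_N$ by \eqref{eq=tail}. Then \eqref{eq=zeros} gives $N/4\leq J+2\sqrt{2\CLS\lambda_NJ}\leq6\CLS\lambda_N$, which is the linear bound on the eigenvalues.

To prove \eqref{eq=countLine}, we choose $N$ so that $\lambda_N$ is followed by a gap. Let $N$ be the first index with $N\geq n(r)$ and $\lambda_{N+1}-\lambda_N\geq N^{-2}$. It exists because $\lambda_i\to\infty$, and
\[
1\leq\lambda_N\leq\frac1r+\sum_{i\geq2}i^{-2}\leq\frac2r .
\]
Since $C_P=1$, \eqref{eq=zeros} gives $N\leq10J\sqrt{\lambda_N}$. Let $p=\sum_{i\leq N}(\int gf_i\dmu)^2$. The spectral theorem gives $\lambda_N\geq(1-p)\lambda_{N+1}$, and Hölder's inequality on $(z,\infty)$ bounds $p$ from above:
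\[
\frac1{2N^2\lambda_N}\leq p\leq N\,2^{-J/2}M(r/2)^2 .
\]
Thus $2^{J/2}\leq CJ^3\lambda_N^{5/2}M(r/2)^2$. It follows that $J\leq C\log(2M(r/2)/r)$, which proves \eqref{eq=countLine}.

The last statement is invariant under dilations, so we keep $\lambda_2=1$. Then $S'\geq\log2$, and \eqref{eq=countLine} with $r=1/\lambda_i$ gives $i\leq C(S'\lambda_i)^{3/2}$. Hence $\log i\leq CS'\lambda_i$ and $S'\leq S\leq CS'$. We conclude by corollary \ref{cor=LSI}.
\end{proof}

\section{Examples}
\label{sec=examples}
The first example shows that theorem \ref{thm=plane} and corollary \ref{cor=LSI} stop at dimension two, and that the growth $\log i$ in the corollary is optimal.

\begin{thrm}
\label{thm=space}
Let $d\geq3$, and let $(a_i)$ be any sequence tending to infinity. There is a smooth measure on $\xR^d$, with discrete spectrum, such that $\CLS(\mu)<\infty$ and $\lambda_i\leq a_i$ for all large $i$. For $d=2$, the same holds with $a_i=C\log i$.
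\end{thrm}

For $d\geq3$ the true rate is thus at most exponential in $1/r$, while $n(r)$ grows as fast as we like. A fixed Orlicz norm stronger than $L^2$ does no better than $L^4$, since the sum of the squared norms is still at least a multiple of $n(r)$.

The second example shows that theorem \ref{thm=line} stops at dimension one.

\begin{thrm}
\label{thm=flat}
Let $\beta_0:(0,\infty)\to(0,\infty)$ be any non increasing function. There is a smooth measure on $\xR^2$, with discrete spectrum, such that $\beta_\mu(r)\geq\beta_0(r)$ for all small $r$, and such that every eigenfunction $f$, with eigenvalue $\lambda$, satisfies
\[
\norm{4}{f}\leq e^{C(1+\lambda)}\norm{2}{f}.
\]
The constant $C$ does not depend on $\beta_0$. For $\beta_0(r)=\exp(r^{-2})$, the log Sobolev inequality fails.
\end{thrm}

In both cases we attach small thickened graphs to a measure of Gaussian type. Reproducing the spectrum of a graph by a thin neighbourhood of it is a classical device (see Colin de Verdière \cite{CdV87}). Here we thicken by convolution, because this preserves log Sobolev inequalities. The graphs are hypercubes in $\xR^3$ and paths in $\xR^2$.

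\subsection{Definitions}
Let $d\in\{2,3\}$. We build one block for each $k\in\mathbb Z$, and omit the index $k$ when only one block is involved. Put
\[
E=1+k^2,\qquad\ell=\frac1{2\sqrt E},\qquad o=3k\mathbf e_1,\qquad U=\{\abs{x-o}<1/2,\ x_2<0\}.
\]
Let $B$ be the ball with centre $o+\frac\ell2\mathbf e_2$ and radius $\ell/8$.

\paragraph{The graph.}
Take a weighted graph on a set $X$ of $N$ vertices, and let $\rho$ be the uniform probability on $X$. Add a root, joined to every vertex by an edge of weight $E/N$. If $\gamma_I$ is the weight of an edge $I=[a,b]$ of the enlarged graph, we set
\[
Q(F,G)=\sum_{I=[a,b]}\gamma_I\big(F(b)-F(a)\big)\big(G(b)-G(a)\big),\qquad Q(F)=Q(F,F),\qquad R=\sum_I\gamma_I^{-1}.
\]
We draw the enlarged graph with its root at $o$, its other vertices in $U$, and straight edges that meet only at common endpoints. For $d=3$, points in general position will do. For $d=2$, the graph on $X$ will be a path, which we draw on a horizontal segment.

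\paragraph{The block.}
Let $\tau$ be the measure that spreads a mass $\gamma_I\abs{I}^2$ uniformly on each edge $I$, where $\abs{I}$ is the length. By shrinking the drawing towards $o$, we can make the total mass $t$ of $\tau$ as small as we like, without changing $Q$ or $R$. We always take $t\leq1$. For smooth $\varphi$ and points $x,x'$ of the drawing, Cauchy--Schwarz gives
\begin{equation}
\label{eq=wires}
Q(\varphi)\leq D_\tau(\varphi),\qquad\abs{\varphi(x)-\varphi(x')}^2\leq R\,D_\tau(\varphi).
\end{equation}

The root is connected to $B$ by the law $\xi$ of $o+\ell Y_0Y$, where $(Y_0,Y)$ is uniform on $[0,1]\times\{\abs{y}\leq1,\ y_2\geq0\}$. By (F1), and by integration along rays from $o$,
\begin{equation}
\label{eq=star}
\CLS(\xi)\leq C,\qquad\int(\varphi-\varphi(o))^2d\xi\leq\ell^2D_\xi(\varphi).
\end{equation}
The density of $\xi$ is at least $c/\abs{B}$ on the ball concentric to $B$ with twice its radius.

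For $0<\delta\leq1$, let $\eta$ be the probability with density proportional to
\[
\exp\Big(-\frac{\abs{y}^2}{2\delta^2}-\frac1{4-y_1^2}\Big)\mathbf 1_{\abs{y_1}<2}.
\]
This density is even and $\mathcal C^\infty$. By (F2), $\CLS(\eta)\leq2\delta^2$, hence $C_P(\eta)\leq\delta^2$ and $\int\abs{y}^2d\eta\leq3\delta^2$. The block is
\[
\nu=\sigma*\eta,\qquad\text{where}\quad\sigma=\rho+\tau+\xi .
\]
Its mass is between $2$ and $3$. We write $\bar f=f*\eta$. By Jensen's inequality, $\int\bar f^2d\sigma\leq\int f^2d\nu$ and $D_\sigma(\bar f)\leq D_\nu(f)$.

\paragraph{The measure.}
Let $\mu_0$ be the probability with density proportional to $\exp(-\abs{x}^2/2-1/x_2)\mathbf 1_{x_2>0}$. By (F2), $\CLS(\mu_0)\leq2$. Let $m_k$ be the volume of $B_k$ times the infimum of this density on $B_k$. Then
\begin{equation}
\label{eq=masses}
m_k\geq e^{-CE_k},\qquad\sum_km_k\leq1 .
\end{equation}
We define
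\[
\mu=\mu_0+\sum_{k\in\mathbb Z}m_k\nu_k .
\]
The density of $\nu_k$ is $\mathcal C^\infty$, positive for $\abs{x_1-3k}<2$, and zero for $\abs{x_1-3k}\geq5/2$. Hence $\mu$ has a positive $\mathcal C^\infty$ density, and
\begin{equation}
\label{eq=alone}
\mu=m_k\nu_k\quad\text{on }U_k .
\end{equation}
The mass of $\mu$ lies in $[1,4]$. Normalizing it changes neither $L$ nor $\CLS$, and changes norms and rates by bounded factors, so we work with $\mu$ as it is.

\subsection{Bounds on the blocks}
\begin{lmm}
\label{lmm=block}
Fix a graph and $\varepsilon>0$. If $t$ is small enough, and then $\delta$ is small enough, the following hold for all $f\in\mathcal C_c^\infty(\xR^d)$.
\begin{enumerate}
\item $\int f^2d\nu\leq\frac CED_\nu(f)+\frac C{\abs{B}}\int_Bf^2dx$.
\item If $\ent_\rho(F^2)\leq2Q(F)$ whenever $F(o)=0$, then $\CLS(\nu)\leq C$.
\item There is a linear map $F\mapsto g_F\in\mathcal C_c^\infty(U)$, defined for functions on $X\cup\{o\}$ that vanish at $o$ and independent of $f$, such that
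\begin{gather}
\label{eq=Rayleigh}
D_\nu(g_F)\leq3Q(F),\qquad\int g_F^2\,d\nu\geq\frac12\int F^2d\rho,\\
\label{eq=testing}
\big\lvert D_\nu(f,g_F)-Q(\bar f,F)\big\rvert+\Big\lvert\int fg_F\,d\nu-\int\bar fF\,d\rho\Big\rvert\leq\varepsilon\norm{L^2(\rho)}{F}\norm{H^1(\nu)}{f}.
\end{gather}
\end{enumerate}
\end{lmm}
\begin{proof}
1. Let $\varphi$ be smooth with $\varphi(o)=0$. The root edges give $E\int\varphi^2d\rho\leq Q(\varphi)$. If $tR\leq1/E$, then \eqref{eq=wires} and \eqref{eq=star} imply
\begin{equation}
\label{eq=rooted}
\int\varphi^2d\sigma\leq\frac2ED_\sigma(\varphi).
\end{equation}
Hence $C_P(\nu)\leq2/E+\delta^2\leq3/E$ for small $\delta$. Also for small $\delta$, the density of $\nu$ is at least $c/\abs{B}$ on $B$. The mean $a$ of $f$ under $\nu$ therefore satisfies
\[
a^2\leq\frac2{\abs{B}}\int_B\big((f-a)^2+f^2\big)dx\leq C\,\var_\nu(f)+\frac2{\abs{B}}\int_Bf^2dx .
\]
Since $\int f^2d\nu\leq\var_\nu(f)+3a^2$, the first point follows.

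2. Let $\varphi(o)=0$, and let $h$ satisfy $\int e^hd\sigma\leq3$. For $\kappa=\rho$ or $\kappa=\xi$, we use (F3), the hypothesis, \eqref{eq=wires}, \eqref{eq=star} and \eqref{eq=rooted}:
\[
\int\varphi^2h\,d\kappa\leq\ent_\kappa(\varphi^2)+\log3\int\varphi^2d\kappa\leq CD_\sigma(\varphi).
\]
On the edges, \eqref{eq=wires} and Jensen's inequality give
\[
\int\varphi^2h\,d\tau\leq RD_\tau(\varphi)\int h_+d\tau\leq Rt\log(1+3/t)\,D_\tau(\varphi)\leq D_\tau(\varphi)
\]
for small $t$. Thus $\ent_\sigma(\varphi^2)\leq CD_\sigma(\varphi)$. Rothaus' lemma and \eqref{eq=rooted} remove the condition $\varphi(o)=0$. Convolution with $\eta$ adds at most $2$ to the constant.

3. Choose a smooth $\zeta:\xR\to[0,1]$, equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$, such that $\norm{L^2(0,1)}{\zeta'-1}$ is small. Define $g_F=F(a)$ near each vertex $a$, root included, and
\[
g_F(x)=F(a)+\big(F(b)-F(a)\big)\,\zeta\Big(\frac{(x-a)\cdot(b-a)}{\abs{b-a}^2}\Big)
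\]
near each edge $[a,b]$. These definitions agree on a thin neighbourhood of the drawing, because edges meet only at vertices. We multiply by a cutoff supported in that neighbourhood and equal to $1$ near the drawing. Since $g_F$ vanishes near $o$, its support can be kept in $U$.

When $\delta\to0$,
\[
D_\nu(g_F)\to D_\sigma(g_F)=\norm{L^2(0,1)}{\zeta'}^2Q(F),\qquad\int g_F^2\,d\nu\to\int g_F^2\,d\sigma\geq\int F^2d\rho .
\]
As $F$ ranges over a finite dimensional space, this gives \eqref{eq=Rayleigh}.

For \eqref{eq=testing}, write the integrals against $\nu$ as integrals in $x+y$ against $\sigma(dx)\eta(dy)$. We replace $g_F(x+y)$ and $\nabla g_F(x+y)$ by their values at $x$. This costs at most $C\delta\norm{\mathcal C^2}{g_F}\norm{H^1(\nu)}{f}$, and leaves us with
\begin{align*}
\int\bar fg_F\,d\sigma&=\int\bar fF\,d\rho+\int\bar fg_F\,d\tau,\\
D_\sigma(\bar f,g_F)&=\sum_{I=[a,b]}\gamma_I\big(F(b)-F(a)\big)\int_0^1\zeta'(s)\frac d{ds}\bar f\big(a+s(b-a)\big)ds .
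\end{align*}
The integral against $\tau$ is at most $\sqrt t\,\max\abs{F}\,\norm{L^2(\nu)}{f}$ in absolute value. Replacing $\zeta'$ by $1$ in the second line yields $Q(\bar f,F)$, with an error of at most $\norm{L^2(0,1)}{\zeta'-1}\sqrt{Q(F)D_\nu(f)}$. It is now enough to choose $\zeta$ and $t$ first, and $\delta$ last.
\end{proof}

From now on every block satisfies the conclusions of lemma \ref{lmm=block}. By \eqref{eq=alone}, \eqref{eq=Rayleigh} and the min--max principle, if the spectrum is discrete, then
\begin{equation}
\label{eq=minmax}
Q(F)\leq A\int F^2d\rho\ \text{ on an $n$-dimensional space of $F$ with $F(o)=0$}\quad\Longrightarrow\quad\lambda_n\leq6A .
\end{equation}
The next lemma says that the distant blocks play no role in the SPI.

\begin{lmm}
\label{lmm=glue}
For $0<r\leq1$ and $f\in H^1(\mu)$,
\[
\int f^2\dmu\leq rD_\mu(f)+e^{C/r}\Big(\int\abs{f}\dmu\Big)^2+\sum_{k:\,E_k\leq C/r}m_k\int f^2d\nu_k .
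\]
\end{lmm}
\begin{proof}
If $E_k>C/r$, the first point of lemma \ref{lmm=block} and the definition of $m_k$ give
\[
m_k\int f^2d\nu_k\leq rm_kD_{\nu_k}(f)+C\int_{B_k}f^2d\mu_0 .
\]
The balls $B_k$ are disjoint, so after summation it remains to bound $(1+C)\int f^2d\mu_0$. We do this by applying proposition \ref{prop=LSI} to $\mu_0$, with parameter $r/(1+C)$.
\end{proof}

\subsection{A log Sobolev inequality with many small eigenvalues}
\begin{proof}[Proof of theorem \ref{thm=space}]
Suppose that every graph satisfies the hypothesis of the second point of lemma \ref{lmm=block}. By proposition \ref{prop=LSI},
\[
m_k\int f^2d\nu_k\leq rm_kD_{\nu_k}(f)+\frac{e^{C/r}}{m_k}\Big(m_k\int\abs{f}\,d\nu_k\Big)^2 .
\]
We insert this in lemma \ref{lmm=glue} and use \eqref{eq=masses}. This gives $\beta_\mu(2r)\leq e^{C/r}$ for $r\leq1$. The spectrum is therefore discrete and $C_P$ is finite. For the normalized measure, $\beta_\mu(r)=1$ when $r\geq C_P$. Thus $r\log\beta_\mu(r)$ is bounded, and $\CLS(\mu)<\infty$.

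It remains to choose the graphs. For $d=3$, take the hypercube $X=\{-1,1\}^{n_k}$, $n_k\geq2$, with weight $1/(2N)$ on each edge. Gross' inequality for the cube \cite{Gro75} reads
\[
\ent_\rho(F^2)\leq\frac1N\sum_{[a,b]\text{ edge of }X}\big(F(b)-F(a)\big)^2\leq2Q(F),
\]
as required. On the span of the $n_k$ coordinates, $Q(F)=(E_k+1)\int F^2d\rho$. So $\lambda_{n_k}\leq6(E_k+1)$ by \eqref{eq=minmax}, however large $n_k$ is. Choose $(n_k)_{k\geq0}$ increasing, with $a_i\geq6(E_{k+1}+1)$ for all $i\geq n_k$. For $n_k\leq i\leq n_{k+1}$ we then have $\lambda_i\leq\lambda_{n_{k+1}}\leq a_i$.

For $d>3$, we take the product of this example with a Gaussian measure. This keeps $\CLS$ finite and does not increase any $\lambda_i$.

For $d=2$, take the path $X=\{1,\dots,N\}$ with weight $1/N$ on each edge. Then $Q(F)\leq(E+4)\int F^2d\rho$ whenever $F(o)=0$, so that
\begin{equation}
\label{eq=path}
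\lambda_{N_k}\leq30E_k
\end{equation}
as soon as the spectrum is discrete. With $N_k=\lfloor e^{E_k}\rfloor$, we have $\ent_\rho(F^2)\leq\log N\int F^2d\rho\leq Q(F)$, and the first part of the proof applies. For $k\geq1$ and $N_{k-1}<i\leq N_k$, we get $\lambda_i\leq30E_k\leq CE_{k-1}\leq C\log i$.
\end{proof}

\subsection{Small eigenfunctions with a large rate}
\begin{proof}[Proof of theorem \ref{thm=flat}]
We use the same paths, but much longer ones. The point is that the eigenvectors of a path are uniformly bounded, and that an eigenfunction of $L$ can resonate with at most one non constant eigenvector of each path.

Let $r_k=c_0/(30E_k)$, and choose $N_k\geq\max(2,12\beta_0(r_{k+1}))$. Each block is a finite sum $\nu=\sum_\kappa w_\kappa\kappa$, where the probability $\kappa$ is the convolution of $\eta$ with one of the following:
\begin{itemize}
\item the Dirac mass at a vertex of $X$, with $w_\kappa=1/N$;
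\item the uniform probability on an edge $I$, with $w_\kappa=\gamma_I\abs{I}^2$;
\item the measure $\xi$, with $w_\kappa=1$.
\end{itemize}
We apply lemma \ref{lmm=block} with $\varepsilon=N^{-3}$, and require in addition that
\begin{equation}
\label{eq=params}
t\leq(1+R)^{-2},\qquad\delta^2\leq\min_\kappa w_\kappa .
\end{equation}

By (F1), $\CLS(\kappa)\leq C$ for every component. Proposition \ref{prop=LSI} and lemma \ref{lmm=glue} then give, for $r\leq1$ and $v\in H^1(\mu)$,
\begin{equation}
\label{eq=components}
\int v^2\dmu\leq2rD_\mu(v)+e^{C/r}\bigg[\Big(\int\abs{v}\dmu\Big)^2+\sum_{E_k\leq C/r}m_k\sum_{\kappa\text{ in }\nu_k}w_\kappa\Big(\int\abs{v}\,d\kappa\Big)^2\bigg].
\end{equation}
The sum is finite and $m_kw_\kappa\kappa\leq\mu$, so the SPI holds and the spectrum is discrete. By \eqref{eq=path} and theorem \ref{thm=plane} with $q=1$, the normalized measure satisfies $\beta_\mu(r_k)\geq N_k/12\geq\beta_0(r_{k+1})$. By monotonicity, $\beta_\mu\geq\beta_0$ on $(0,r_0]$.

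Now let $f$ be an eigenfunction with eigenvalue $\lambda$ and $\int f^2\dmu=1$.

\begin{claim}
In each block, $\sum_\kappa w_\kappa(\int f^2d\kappa)^2\leq C\Lambda^2$, where $\Lambda=(1+\lambda)^3/m_k$.
\end{claim}
\begin{proof}[Proof of the claim]
The Laplacian of the path has eigenvalues $\theta_j=2-2\cos(\pi j/N)$, $0\leq j<N$, which are at least $4/N^2$ apart. Its eigenvectors
\[
\phi_0=1,\qquad\phi_j(a)=\sqrt2\cos\big(\pi j(a-\tfrac12)/N\big)
\]
form an orthonormal basis of $L^2(\rho)$. We extend them by $0$ at the root. For $j\geq1$, $\phi_j$ has mean zero, so $Q(G,\phi_j)=(E+\theta_j)\int G\phi_j\,d\rho$ for every $G$, whatever the value of $G(o)$.

Let $\hat f_j=\int\bar f\phi_j\,d\rho$, and take $F=\phi_j$, $j\geq1$, in \eqref{eq=testing}. That inequality then involves $\bar f$ only on $X$, and extends to $H^1(\mu)$ by density. By \eqref{eq=alone}, $D_\nu(f,g_F)=\lambda\int fg_F\,d\nu$. Since $\norm{H^1(\nu)}{f}^2\leq(1+\lambda)/m_k$, we obtain
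\[
\abs{\lambda-E-\theta_j}\,\abs{\hat f_j}\leq N^{-3}\sqrt\Lambda\qquad(1\leq j<N).
\]
At most one index satisfies $\abs{\lambda-E-\theta_j}<N^{-2}$. For that index and for $j=0$, we use $\hat f_j^2\leq\int f^2d\nu\leq\Lambda$. For all the others, $\abs{\hat f_j}\leq\sqrt\Lambda/N$. As $\abs{\phi_j}\leq\sqrt2$, it follows that
\[
\max_X\bar f^2\leq18\Lambda .
\]

The Poincaré inequality for $\eta$ bounds $\int f^2d\kappa$ by an average of $\bar f^2$ plus $\delta^2D_\kappa(f)$, and $\delta^2D_\kappa(f)\leq D_\nu(f)$ by \eqref{eq=params}. Using \eqref{eq=wires} on the edges, we get
\begin{align*}
\int f^2d\kappa&\leq\max_X\bar f^2+D_\nu(f)\leq19\Lambda&&\text{for a vertex,}\\
\int f^2d\kappa&\leq2\max_X\bar f^2+(2R+1)D_\nu(f)\leq C(1+R)\Lambda&&\text{for an edge.}
\end{align*}
In each line the first inequality is proved on $\mathcal C_c^\infty$ and extended by density. For the last component, $\int f^2d\kappa\leq\int f^2d\nu\leq\Lambda$. The three types of components have total weights $1$, $t$ and $1$, so the claim follows from \eqref{eq=params}.
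\end{proof}

Let $v=\abs{f}\min(f^2,T)^{1/2}\leq f^2$. Lemma \ref{lmm=energy} with $q=2$ gives $D_\mu(v)\leq2\lambda\int v^2\dmu$. We take $r=1/(8+8\lambda)$ in \eqref{eq=components}, absorb the energy term, and use the claim and \eqref{eq=masses}:
\[
\int v^2\dmu\leq2e^{C/r}\Big(1+C(1+\lambda)^6\sum_{E_k\leq C/r}\frac1{m_k}\Big)\leq e^{C(1+\lambda)} .
\]
The lengths $N_k$ do not appear in this bound. When $T$ goes to infinity, the left hand side tends to $\int f^4\dmu$, and the theorem is proved.
\end{proof}

\end{document}
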